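# Probabilistic Inference in Influence Diagrams With and Without Division

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the price of reducing influence diagram (ID) evaluation to one Bayesian network (BN) inference problem per value node, as in Zhang (1998). Suppose there are $N$ nodes with bounded frames and $m$ value nodes, the observed values are given, and every induced problem has width at most a constant $w$. Solving the problems separately takes $O(Nm)$ numerical operations. We prove unconditionally that additions and multiplications alone cannot do much better. For $w=4$, binary variables and $m$ up to $N^{1-\varepsilon}$, there are IDs on which they need $Nm/(\log N)^{O(1)}$ operations. On the same IDs, $O(N)$ operations suffice with division. We also prove that with division $O(Nm^{1-1/(8w)})$ operations suffice at every fixed width $w$.

## 1 Introduction

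An influence diagram (ID) is a Bayesian network (BN) extended with decision nodes and value nodes. Cooper (1988) and Shachter and Peot (1992) showed how to find optimal decisions by BN inference. Zhang (1998) obtained easier inference problems by posing one for each value node and pruning each separately. The pruned networks can all have small width even when the diagram has large width.

The pruned networks overlap, however. With $m$ value nodes a table may be processed $1+m$ times, and this factor appears in Zhang's comparison with the fusion algorithm of Shenoy (1992). Zhang also counts it in his method's favor that it divides only once the inference problems have been solved. We ask how far the factor $1+m$ can be reduced by solving the problems together. The answer depends on division.

We study the choice of an action for given observed values, so the observations enter as evidence. Frames and widths are bounded, and, like Zhang, we count numerical operations only. Separate solution then costs $O(Nm)$ for $N$ nodes. There are two results.

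- **Without division, the factor $m$ is optimal up to logarithms.** For every $\varepsilon>0$ and $m$ up to $N^{1-\varepsilon}$, there are binary IDs of width 4 on which every program of additions and multiplications needs $Nm/(\log N)^{O(1)}$ steps. This holds even if the program only approximates the weighted sum of the answers within a fixed factor.
- **With division, the factor can be reduced by a power of $m$.** For every fixed width $w$, $O(Nm^{1-1/(8w)})$ additions, multiplications and divisions suffice. On the IDs of the first result, $O(N)$ suffice.

We first recall the induced inference problems (Section 2). The lower bound is proved in Section 3 and the upper bound in Section 4. Section 5 evaluates the hard diagrams with linearly many operations. Section 6 compares the results with earlier work, and Section 7 concludes.

## 2 Induced inference problems

We write $\pi_x$ for the parents of a node $x$ and $\pi(A)$ for all parents of nodes in a set $A$. The set $an(A)$ consists of $A$ and its ancestors. The *frame* of a variable is its set of values.

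Zhang's method finds a rule for the last decision $d$ in a BN $\mathcal T$, the *reduced tail*. In this BN, $d$ is a uniformly distributed root. Each value node $v$ is a binary leaf, and $P(v{=}1\mid\pi_v)$ is its non-negative utility divided by the maximum utility $M_v$. Let $\mathcal T$ have $N$ nodes, including a set $V$ of $m\ge1$ value nodes.

Let $E$ consist of $d$ and its relevant parents, and let $e$ be an assignment to $E$. The corresponding entry of Zhang's *evaluation functional* is $\Phi/P(e)$, where

$$\Phi=\sum_{v\in V}M_v\,P(v{=}1,e).\tag{1}$$

An optimal action maximizes this entry over the value of $d$. The *induced problems* are to compute $P(e)$ in the subnetwork $an(E)$ and each $P(v{=}1,e)$ in the subnetwork $an(E\cup\{v\})$. Zhang's procedure `evalFun` tabulates the answers for all $e$. With many observations that table is exponentially large, and we consider one $e$ throughout.

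Substitute $e$ into the conditional probability tables (CPTs) of $an(E\cup\{v\})$. Let $G_v$ be the graph on the remaining variables in which two are adjacent when they occur in a common table. The problems have *width at most $w$* if every $G_v$ has treewidth less than $w$. Equivalently, variable elimination (VE) can solve each of them with factors of at most $w$ variables.

A *program* is a straight-line sequence of binary operations on the CPT entries, the weights $M_v$ and non-negative constants. A *sum-product program* uses only $+$ and $\times$. A program is written for one graph, one choice of frames and one $e$. It must work for all strictly positive CPTs and weights. It may rely on the rows of a CPT summing to one, as pruning does.

## 3 Lower bound theorem

This section constructs an ID in which each value node $v$ depends on a set $S_v$ of hidden variables. The sets can be assembled cheaply from disjoint parts, which keeps the diagram small and the width low. But $P(v{=}1,e)$ also accounts for the observations on the complement of $S_v$, and the complements will be expensive to assemble.

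### 3.1 Unambiguous formulas

A formula in disjunctive normal form is *unambiguous* if no input satisfies two of its terms. Göös (2015) showed that the 0-certificate complexity of such a formula can be superlinear in its term width. Balodis *et al* (2021) made the gap nearly quadratic. We need only the following consequence, in which variables have been negated so that the hard input is zero.

**Fact 1** *For every $\varepsilon\in(0,1)$ there are positive integers $u,c,\ell$ with $u\le\varepsilon c$ and $c\le\ell$, and an unambiguous formula $F$ in $\ell$ variables, such that (1) every term has at most $u$ literals; (2) $F(0,\dots,0)=0$; and (3) for every set $I$ of fewer than $c$ variables, some term has no positive literal in $I$.*

Fix $\varepsilon$ and $F$. Constants in this section depend on them only.

Let $n$ be large and $1\le m\le n^{1-\varepsilon}$. Choose a prime $p$ between $n^{1/c}$ and $2n^{1/c}$. Let $W\subseteq\mathbb F_p^\ell$ consist of the evaluations of all polynomials of degree less than $c$ at $\ell$ fixed distinct points. Its members are called *words*. There are $p^c=\Theta(n)$ words, and any two agree in fewer than $c$ positions. We identify a word $x$ with its set of *cells* $\{(i,x_i):1\le i\le\ell\}$.

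Give each of $m$ value nodes $v$ a coloring $\chi_v$ of all $\ell p$ cells by 0 and 1. The colorings will be chosen in Subsection 3.3. Reading the cells of a word $x$ gives a string $\chi_v(x)\in\{0,1\}^\ell$. Define

$$S_v=\{x\in W: F(\chi_v(x))=1\}.$$

A *bucket* is specified by a term of $F$ and one cell in each position that the term mentions. Its members are the words containing those cells. There are $O(p^u)$ buckets, all non-empty, and their total size is $O(n)$. Say that $v$ *selects* a bucket if the colors that $\chi_v$ gives to its cells satisfy its term.

The selected buckets partition $S_v$. They cover it by definition. Buckets of the same term are disjoint, and a word in selected buckets of two different terms would contradict unambiguity.

### 3.2 The diagram

To *merge* a non-empty list of nodes is to make them the leaves of a binary tree of new random nodes, with all arcs directed toward the root. A list of one node is its own root. All variables below are binary.

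> Procedure `hardID`:
>
> 1. Create a random node $h$. For each word $x$, create random nodes $x$ and $o_x$ with arcs $h\to x\to o_x$.
> 2. Create a decision node $d$ whose parents are all the $o_x$.
> 3. For each bucket, merge its words.
> 4. For each $v$, merge the roots of the buckets it selects, and call the new root $t_v$. Give $v$ the parents $d$, $h$ and $t_v$, omitting $t_v$ if no bucket is selected.

The number of nodes is $\Theta(n)+O(mp^u)=\Theta(n)$.

The unobserved nodes are connected to $d$ in the moral graph without passing through an observed node, and each $o_x$ has an unobserved parent. Hence the reduced tail contains every node and $E=\{d\}\cup\{o_x:x\in W\}$. Because of $h$, no observation is d-separated from any value node. Let $e$ set all of $E$ to 1.

Since the selected buckets are disjoint, the ancestors of $t_v$ other than $h$ form a binary tree. So $G_v-h$ consists of a moralized binary tree, the pendant vertex $v$, and isolated vertices. It has treewidth at most 2. The induced problems therefore have width at most 4.

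### 3.3 Free rectangles

Call $X\times Y\subseteq W\times V$ a *free rectangle* if $x\notin S_v$ for all its pairs $(x,v)$. Call a pair $(x,v)$ *blank* if $\chi_v(x)$ is all zeros. A blank pair has $x\notin S_v$. A *matching* is a set of pairs with distinct words and distinct value nodes.

**Proposition 1** *There are colorings and a number $\tau=O((\log n)^\ell)$ such that (1) at least $2^{-\ell-1}|W|m$ pairs are blank; and (2) no free rectangle contains a matching of $\tau$ blank pairs.*

**Proof.** Choose all colors independently and uniformly. The expected fraction of blank pairs is $2^{-\ell}$, so (1) holds with probability at least $2^{-\ell-1}$.

Let $r=\lceil2^u(1+\ln(|W|m))\rceil$. A *sunflower* is a family of sets in which every two have the same intersection, the *kernel*. Say that $v$ *misses* a sunflower of words if $\chi_v$ is zero on the kernel and none of the words lies in $S_v$.

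Fix a sunflower of $r$ words. Its kernel occupies a set $I$ of fewer than $c$ positions, and outside $I$ the words have pairwise distinct cells. Take a term with no positive literal in $I$. Given that $\chi_v$ is zero on the kernel, the words satisfy this term independently, each with probability at least $2^{-u}$. So $v$ misses the sunflower with probability at most $\exp(-r2^{-u})$.

The probability that some sunflower of $r$ words is missed by $r$ different value nodes is therefore at most

$$(|W|m)^r\exp(-r^22^{-u})\le\exp(-r).$$

For large $n$ this is below $2^{-\ell-1}$. Fix colorings for which (1) holds and no such sunflower exists.

Put $\tau=\ell!\,r^\ell$. By the sunflower lemma (Erdős and Rado 1960), any $\tau$ distinct sets of size $\ell$ include a sunflower of $r$ sets. Suppose a free rectangle contained a matching of $\tau$ blank pairs, and take such a sunflower among its words. Each of the $r$ matched value nodes colors its own word zero, and hence colors the kernel zero. Since the rectangle is free, all $r$ of them miss the sunflower. This is a contradiction. ∎

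We use these colorings from now on.

**Proposition 2** *Suppose an acyclic digraph has distinct sources indexed by $W$ and, separate from them, distinct sinks indexed by $V$. Suppose source $x$ reaches sink $v$ exactly when $x\notin S_v$. Then the digraph has at least $2^{-\ell-1}|W|m/\tau^2$ arcs.*

**Proof.** For each vertex $g$, the sources that reach $g$ and the sinks that $g$ reaches form a free rectangle. Take a maximal matching of blank pairs in it. Let $X_g$ and $Y_g$ be its words and value nodes. Both sets have fewer than $\tau$ members. By maximality, every blank pair $(x,v)$ in the rectangle has $x\in X_g$ or $v\in Y_g$.

Take a blank pair $(x,v)$ and a path from source $x$ to sink $v$. The rectangle of the source has only one word, so $x\in X_g$ there. Similarly $v\in Y_g$ at the sink. Let $g$ be the last vertex before the sink with $x\in X_g$, and let $g'$ be the next vertex. Then $v\in Y_{g'}$. Charge the pair to the arc $gg'$.

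An arc $gg'$ is charged at most $|X_g||Y_{g'}|\le\tau^2$ times. Proposition 1 (1) now gives the bound. ∎

### 3.4 Lower bound theorem

Say that a program *approximates* $\Phi$ if there is a finite $\kappa\ge1$ such that its output always lies between $\Phi/\kappa$ and $\kappa\Phi$. The number $\kappa$ may depend on the graph, but not on the tables or weights.

**Theorem 1** (Lower Bound Theorem) *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For all large $n$ and all $1\le m\le n^{1-\varepsilon}$, there is an ID graph with binary variables, one decision, $m$ value nodes and between $n$ and $Cn$ nodes, together with an assignment $e$, such that*

1. *the induced problems have width at most 4; and*
2. *every sum-product program that approximates $\Phi$ has at least $nm/(\log n)^C$ operations.*

**Proof.** Take the diagram of Subsection 3.2. Only the second statement remains to be shown. Consider a program with $L$ operations. By continuity its guarantee also holds for tables containing zeros.

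Make $h$ and the word nodes independent and uniform. Let every merging node be the conjunction of its parents. Let $v=t_v$, or $v=1$ if $t_v$ is absent. Leave the weights $M_v$ variable, as well as

$$\alpha_x=P(o_x{=}1\mid x{=}1),\qquad\beta_x=P(o_x{=}1\mid x{=}0).$$

Then

$$\Phi=2^{-|W|-1}\sum_{v\in V}M_v\prod_{x\in S_v}\alpha_x\prod_{x\notin S_v}(\alpha_x+\beta_x).\tag{2}$$

Each monomial of (2) is a product of $|W|+1$ distinct variables.

The program can also read $1-\alpha_x$ and $1-\beta_x$. Replace those inputs by 1, and let $Q$ be the lowest-degree homogeneous part of the resulting output polynomial. Then $Q$ has a sum-product program with at most $L$ operations. Indeed, nothing cancels, so the lowest part of a product is the product of the lowest parts. The lowest part of a sum is one of the two lowest parts or their sum.

We claim that $Q$ and $\Phi$ have the same monomials. Run the original program at $(\delta\alpha,\delta\beta,\delta M)$ for a positive point $(\alpha,\beta,M)$, and let $\delta\to0$. Its output is $\delta^{\deg Q}(Q(\alpha,\beta,M)+o(1))$. Hence $\deg Q=|W|+1$ and $\Phi/\kappa\le Q\le\kappa\Phi$ at all positive points. By continuity the inequalities hold at all non-negative points.

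Set the variables of one monomial of $Q$ to 1 and the others to 0. Then $\Phi>0$, so those variables include the $|W|+1$ variables of a monomial of $\Phi$. The degrees agree, so the two monomials are equal. Conversely, set the variables of a monomial of $\Phi$ to 1 and the others to 0. Some monomial of $Q$ uses only those variables. It is a monomial of $\Phi$, so it is the chosen one. This proves the claim.

It follows that $\beta_x$ occurs in $\partial Q/\partial M_v$ exactly when $x\notin S_v$. Reverse differentiation computes all partial derivatives of a sum-product program by a sum-product program that is larger by at most a constant factor (Baur and Strassen 1983). Apply it to $Q$, and remove the steps that compute zero.

In the resulting program, a variable occurs in the value of a step exactly when there is a path from that input to the step. Attach a new sink to each output $\partial Q/\partial M_v$. With the inputs $\beta_x$ as sources, we obtain a digraph as in Proposition 2 with $O(L+m)$ arcs. Therefore $L=\Omega(nm/\tau^2)$. ∎

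The numbers $P(v{=}1,e)$ yield $\Phi$ in fewer than $2m$ further steps. So, after enlarging $C$, the bound applies to solving the induced problems as well. Since $\varepsilon$ is arbitrary, sum-product programs cannot solve width-4 problems in $O(N^{2-\delta})$ operations for any $\delta>0$.

## 4 Evaluation with division

This section shows that division saves a power of $m$ at every fixed width. We first renormalize the ancestors of the observations so that many of them can be pruned. We then cut each pruned network into small pieces and show that few different pieces account for most of the work.

Let frames have at most $q$ values. Constants now depend on $w$ and $q$ only. Nodes outside $an(E\cup V)$ are discarded.

### 4.1 Absorbing the observations

Let $U=an(E)\setminus E$. The instantiated CPTs of $an(E)$ are factors on $U$ with product $P(U,e)$. Their interaction graph $G_0$ is a subgraph of every $G_v$.

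We could turn $P(U\mid e)$ into a BN by normalizing at every step of VE. The fill-in edges might then increase the width of $G_v$. We therefore normalize only where the new edges are harmless.

#### 4.1.1 Harmless edges

Obtain $G_0^+$ from $G_0$ by joining every two vertices that are connected in $G_0$ by at least $w$ internally disjoint paths.

Every $G_v\cup G_0^+$ has treewidth less than $w$. To see this, take a tree decomposition of $G_v$ with bags of size at most $w$. Suppose $a$ and $b$ share no bag. On the way from the bags of $a$ to those of $b$, intersect the last bag containing $a$ with the next bag. The intersection contains neither vertex, separates them, and has size at most $w-1$. So the ends of every new edge already share a bag.

#### 4.1.2 Heads and groups

Fix an elimination ordering of $G_0$ whose factors have at most $w$ variables. For $x\in U$, consider the subgraph induced by $x$ and all earlier variables. Let $C_x$ be the component containing $x$, and let $R_x$ be the set of neighbors of $C_x$ in $G_0$. This is the scope of the factor produced by eliminating $x$, so $|R_x|<w$.

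Each component of $C_x-x$ equals $C_c$ for its last variable $c$. Call these $c$ the *branches* of $x$. They satisfy $x\in R_c\subseteq\{x\}\cup R_x$. Let $g_x$ be the product of the factors whose earliest variable is $x$. In $O(N)$ operations VE computes all the tables

$$\psi_x(R_x)=\sum_{C_x}\prod_{y\in C_x}g_y.$$

It also gives $P(e)$, which is the product of the constant factors and the $\psi_x$ with $R_x=\emptyset$.

Call $c$ a *head* if $R_c$ is a clique of $G_0^+$, possibly empty. Its *group* $\Gamma_c$ consists of $c$ and, recursively, the non-head branches of members. The groups partition $U$. Let $up(y)$ be the set of members of $R_y$ adjacent to $y$ in $G_0^+$.

**Proposition 3** *(1) Every variable has at most $w^3$ branches that are not heads. (2) If $z\in R_y$, then $z\in up(y')$ for some $y'\in C_y$ in the same group as $y$.*

**Proof.** (1) If a branch $c$ of $x$ is not a head, then $R_c$ contains a pair from $\{x\}\cup R_x$ that is not adjacent in $G_0^+$. The pair is joined by a path through $C_c$. Different branches give internally disjoint paths, so each of the fewer than $w^2$ pairs arises from fewer than $w$ branches.

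(2) Use induction on $|C_y|$. If $y$ and $z$ are adjacent in $G_0^+$, take $y'=y$. Otherwise $z\in R_c$ for some branch $c$ of $y$. Since $R_c$ also contains $y$, it is not a clique. So $c$ is in the group of $y$, and the induction hypothesis applies to $c$. ∎

Let $\tilde g_y$ be $g_y$ multiplied by $\psi_c$ for every branch $c$ of $y$ that is a head. Its scope lies in $\{y\}\cup up(y)$. For a head $c$, the set $C_c$ is the disjoint union of $\Gamma_c$ and the sets $C_{c'}$ for the head branches $c'$ of members of $\Gamma_c$. Hence $\sum_{\Gamma_c}\prod_{y\in\Gamma_c}\tilde g_y=\psi_c$, and

$$Q_c(\Gamma_c\mid R_c)=\frac{1}{\psi_c(R_c)}\prod_{y\in\Gamma_c}\tilde g_y\tag{3}$$

is a conditional distribution.

In the product of all $Q_c$, every $\psi_c$ with $R_c\ne\emptyset$ cancels, leaving $P(U\mid e)$. The set $R_c$ lies in groups with later heads. Thus the $Q_c$, together with the instantiated CPTs outside $an(E)$, form an acyclic factorization of the posterior distribution.

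#### 4.1.3 The absorbed network

We store this factorization on a digraph of bounded in-degree. The digraph may have cycles.

> Procedure `absorb`$(\mathcal T,e)$:
>
> 1. Each node outside $an(E)$ keeps its unobserved parents and its instantiated CPT.
> 2. Each $y\in U$ receives the parents $up(y)$ and the factor $\tilde g_y$.
> 3. For every non-head branch $c$ of a variable $x$, choose $y'\in C_c$ in the same group with $x\in up(y')$. Make $y'$ a parent of $x$, and call $xy'$ a *link*.
> 4. For each head $c$, extend every variable $y\in\Gamma_c$ by a component $\sigma_y$ ranging over assignments to $R_c$. Multiply in indicators requiring $\sigma_x=\sigma_{y'}$ on each link, and requiring $\sigma_y$ to agree with the variables in $R_c\cap up(y)$.
> 5. Divide the factor of each head $c$ by $\psi_c(\sigma_c)$.

Call the resulting digraph $D$. Each node $x$ has one factor $f_x$, which depends on $x$ and its parents in $D$. Frames have size at most $q^w$. By Proposition 3, Step 3 is possible and in-degrees are at most $\Delta=w+w^3$. The procedure takes $O(N)$ operations. In the rest of this section, parents and ancestors refer to $D$.

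**Proposition 4** *For every $v\in V$, (1) the undirected graph $H_v$ underlying $D$ on $an(v)$ has treewidth less than $w$; and (2)*

$$P(v\mid e)=\sum_{an(v)\setminus\{v\}}\ \prod_{x\in an(v)}f_x.\tag{4}$$

**Proof.** The first statement holds because $H_v$ is a subgraph of $G_v\cup G_0^+$.

By induction on $|C_y|$, the links connect the members of the group of $y$ that lie in $C_y$. Links are arcs in both directions, so every group is strongly connected. By Proposition 3 (2), every variable in $R_c$ belongs to $up(y)$ for some $y\in\Gamma_c$.

Consequently, if $an(v)$ meets $\Gamma_c$, it contains $\Gamma_c\cup R_c$. Moreover, the indicators force every $\sigma_y$ in the group to equal the actual value of $R_c$. Summing out these components turns the product of the group's factors into (3). So $an(v)$ is an ancestral set of the acyclic factorization above, which gives (4). ∎

### 4.2 Cutting into pieces

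We use the following form of VE. Suppose each vertex of a graph of bounded treewidth carries one factor of bounded scope. Suppose also that the vertices mentioning any given variable form a connected set. Then a marginal on boundedly many variables costs $O(1)$ operations per vertex. Indeed, replacing each vertex in each bag by the scope of its factor gives a tree decomposition of bounded width for the variables.

**Proposition 5** *For every integer $s\ge2$, $H_v$ has a vertex set $Z\ni v$ of size $O(1+N/s)$ such that each component of $H_v-Z$ has at most $s$ vertices and at most $2w$ neighbors.*

**Proof.** Traverse a rooted tree decomposition from the leaves upward. Mark a bag if its subtree contains more than $s$ vertices that occur in no subtree of a previously marked bag. At most $N/s$ bags are marked. Mark also a bag containing $v$. Close the marked set under lowest common ancestors, which at most doubles it. Let $Z$ be the union of the marked bags.

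A component of $H_v-Z$ occurs within one component of the unmarked part of the tree. The top bag of that part was not marked, which gives the bound $s$. That part borders at most two marked bags, and these contain all the neighbors. ∎

Call each component $K$ a *piece*, and let $\partial K$ be its set of neighbors in $H_v$. Every node of $K$ has a directed path to $v$, and the path leaves $K$ through $\partial K$. So $J=K\cap\pi(\partial K)$ is non-empty, and there are at most $\Delta|Z|$ pieces.

Variables in $K\setminus J$ occur in (4) only in factors of $K$. We may therefore replace those factors by

$$\phi_K=\sum_{K\setminus J}\ \prod_{x\in K}f_x.$$

This table has scope within $J\cup\partial K$. It depends only on the pair $(K,\partial K)$, and not otherwise on $v$. Applying VE once for each assignment to $\partial K$ computes it in $O(s)$ operations.

Now contract every piece of $H_v$ to one vertex carrying $\phi_K$. Treewidth does not increase, and the vertices mentioning a variable remain connected. So, once the $\phi_K$ are known, VE finishes (4) in $O(1+N/s)$ operations.

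### 4.3 Counting the pieces

Let $b=2w+\Delta$. A *cone at $a$* is a set $C\ni a$ such that every node of $C$ has a directed path to $a$ within $C$, and $|\pi(C)\setminus C|\le b$. Let $B(a)$ be the union of all cones at $a$ with at most $s+1$ nodes.

To bound $B(a)$ we need a result on separators. In a digraph, an *$a$–$t$ separator* is a set of vertices other than $a$ and $t$ that meets every path from $a$ to $t$. Its *reach* is the set reachable from $a$ after its removal. An inclusion-minimal separator is *important* if no separator of at most the same size has a reach that strictly contains its reach.

**Fact 2** (Chitnis *et al* 2013, Lemma 4.2) *A digraph has at most $4^b$ important $a$–$t$ separators of size at most $b$.*

**Proposition 6** *$|B(a)|=O(s\log s)$.*

**Proof.** There are at most $(r+1)^b$ cones at $a$ with $r$ nodes. To see this, grow the cone from $a$, accepting or rejecting newly encountered parents in a fixed order. The cone is determined by the number of acceptances before each of its at most $b$ rejections.

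Put each node into a random set $Y$ independently with probability $\rho=1/(s+1)$. Call a cone at $a$ *clear* if it avoids $Y$. Each member of $B(a)$ lies in a clear cone with probability at least $(1-\rho)^{s+1}\ge1/4$.

Reverse all arcs, and add a vertex $t$ with an arc from each node of $Y$. The clear cones are exactly the reaches of $a$–$t$ separators of size at most $b$. If $C$ is a maximal clear cone, then $\pi(C)\setminus C$ is important, because a failure of either minimality or importance would give a larger clear cone. So there are at most $4^b$ maximal clear cones.

Let $\Lambda$ be the largest size of a clear cone, or 0 if there is none. We have shown that $|B(a)|/4\le4^b\,\mathbb E\Lambda$. By Jensen's inequality and the count of cones,

$$\exp(\rho\,\mathbb E\Lambda/2)\le\mathbb E\exp(\rho\Lambda/2)\le1+\sum_{r\ge1}(r+1)^b\exp(-\rho r/2)=O(s^{b+1}).$$

Hence $\mathbb E\Lambda=O(s\log s)$. ∎

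Let $\lambda=\max_a|B(a)|$. Call a node *heavy* if it belongs to more than $\lambda s^2$ of the sets $B(a)$. These sets have total size at most $N\lambda$, so at most $N/s^2$ nodes are heavy.

**Proposition 7** *Over all $v\in V$, there are $O(Ns^{8w-2})$ different pairs $(K,\partial K)$ in which $K$ has no heavy node.*

**Proof.** Call $a\in\partial K$ an *exit* if it has a parent in $K$. For an exit $a$, let $K_a$ be the set of nodes of $K$ that have a directed path to $a$ through $K$. The parents of $K_a\cup\{a\}$ outside this set lie in $\partial K\cup\pi_a$. So the set is a cone, and $K_a\subseteq B(a)$.

The sets $K_a$ cover $K$, and each arc within $K$ lies within one of them. Since $K$ is connected, the exits can be ordered so that each $K_a$ after the first meets an earlier one.

There are at most $N$ choices for the first exit. A later exit $a$ is specified by an earlier exit $a'$, a node $x\in B(a')$ that is not heavy, and one of the sets $B(a)$ containing $x$. This gives at most $2w\cdot\lambda\cdot\lambda s^2$ choices. Every remaining member of $\partial K$ is a parent of a node in $B(a)$ for some exit $a$, which gives at most $2w\lambda\Delta$ choices.

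The number of possible sets $\partial K$ is thus $O(N(\lambda s)^{4w-2})$. By Proposition 6 this is $O(Ns^{8w-2})$.

Given $\partial K$, there are at most $2^{2w\Delta}$ choices for $J\subseteq\pi(\partial K)$. Together they determine $K$, as the set of nodes that have a directed path to $J$ avoiding $\partial K$. ∎

### 4.4 An algorithm

The preceding subsections combine as follows.

> Procedure `evalShared`$(\mathcal T,e)$:
>
> 1. Compute $P(e)$ and call `absorb`$(\mathcal T,e)$.
> 2. Set $s=1+\lceil m^{1/(8w)}\rceil$ and cut each $H_v$ into pieces.
> 3. Compute $\phi_K$ once for each different pair $(K,\partial K)$.
> 4. For each $v$, finish (4) by VE and return $P(v,e)=P(v\mid e)P(e)$.

**Theorem 2** *Fix $w$ and $q$. If frames have at most $q$ values and the induced problems have width at most $w$, then a program with $O(Nm^{1-1/(8w)})$ additions, multiplications and divisions solves all of them exactly. The program can be constructed from the graph, the frames and $e$ in polynomial time.*

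**Proof.** Correctness follows from Proposition 4 and Subsection 4.2. Step 1 costs $O(N)$ and Step 4 costs $O(m+mN/s)$.

In Step 3, the pieces without heavy nodes cost $O(Ns^{8w-1})$ by Proposition 7. The pieces of one $H_v$ are disjoint, so at most $N/s^2$ of them contain a heavy node. Over all $v$, those pieces cost $O(mN/s)$. Since $m\le N$, the choice of $s$ gives the stated total.

The construction needs only maximum flows and tree decompositions of fixed width, which take polynomial time (Bodlaender 1996). The sets $B(a)$ are used only in the analysis. ∎

Zeros in the tables can be handled at constant overhead. Replace them by a symbol $\delta$, keep only the lowest-order term in $\delta$ of each intermediate value, and set $\delta=0$ in the outputs. This is valid because the program never subtracts.

The proof also applies when $V$ is any set of unobserved nodes of a BN; one sums out $\sigma_v$ at the end if it is present. In particular, if frames are bounded and every $G_v$ has treewidth less than $w$, then all posterior marginals can be computed in $O(N^{2-1/(8w)})$ operations, however many nodes are observed.

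## 5 An example

This section returns to the diagrams of Section 3, now with arbitrary positive tables.

Here $U=\{h\}\cup W$, and $G_0$ is a star with center $h$. Eliminate the word nodes first. Then $R_x=\{h\}$ for every word, so every variable is a head. The normalized tables (3) are

$$P(x\mid h,e)=\frac{P(x\mid h)P(o_x{=}1\mid x)}{\psi_x(h)},\qquad P(h\mid e)=\frac{P(h)\prod_x\psi_x(h)}{\psi_h}.$$

Given $h$ and $e$, the word nodes are independent. The two parents of a merging node have no common ancestor except $h$, so they too are independent given $h$ and $e$. For each value of $h$, one forward pass therefore gives the distribution of every merging node and value node, at constant cost per node. Averaging over $h$ and multiplying by $P(e)$ finishes the computation.

**Corollary 1** *On the diagrams of Theorem 1, $O(n)$ additions, multiplications and divisions solve all the induced problems.*

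Division thus saves a factor $m/(\log n)^{O(1)}$ on these diagrams. At bounded width and frame size it cannot save more than $O(m)$. Every program must read a linear number of the unpruned tables, and separate VE processes each of them at most $1+m$ times.

## 6 Comparisons with previous results

### 6.1 Comparisons with inference methods

Zhang's method with VE computes $\Phi$ by a sum-product program of size $O(Nm)$. Theorem 1 shows that this is nearly the best worst-case bound for such programs, whatever orderings, pruning and caching they use. Theorem 2 improves the bound by leaving that class. Shenoy's fusion algorithm divides and is not subject to Theorem 1. Its cost, however, is governed by the width of the whole diagram, which $w$ does not bound.

Darwiche (2003) obtains all marginals by differentiation, at a constant multiple of the cost of one evaluation of the whole network. Theorem 1 shows that no sum-product method has this guarantee relative to one evaluation of a pruned network.

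Lin and Druzdzel (1997) compute posterior marginals in overlapping pruned subnetworks and mention caching as a possible enhancement. Lazy propagation (Madsen and Jensen 1999) prunes within a junction tree. Aslay *et al* (2019) choose which VE factors to store under a fixed ordering. To our knowledge, these works give neither a superlinear lower bound nor a subquadratic guarantee under the width assumption made here.

### 6.2 Comparisons with circuit lower bounds

Division is known to give exponential savings for some polynomials, such as the spanning tree polynomial (Fomin *et al* 2016). The separation here occurs among inference problems that each take linear time, and it nearly matches the cost of solving them separately.

The closest combinatorial results are those of Katz (2012) and Sergeev (2014). They give Boolean matrices with small OR-circuits whose complements need nearly quadratic OR-circuits. Those circuits may reach an input along many paths, so they give no bound on the width of ancestral sets. Section 3 obtains such a gap with disjoint unions, which is why it needs Göös's theorem.

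Several techniques are borrowed.

- Proposition 2 adapts the classical argument for matrices without large rectangles, due to Nechiporuk, Mehlhorn and Pippenger (see Jukna and Sergeev 2013).
- The colorings form an index gadget. Lovett *et al* (2022) also analyze this gadget through sunflowers.
- Passing to the lowest-degree part is due to Jerrum and Snir (1982).
- Subsection 4.1 combines evidence absorption (Shachter 1990), decomposition by clique separators (Tarjan 1985) and a standard variant of the improved graph of Bodlaender (1996).
- Proposition 5 is standard, and the count of cones follows Fomin and Villanger (2012).

## 7 Conclusions

For given observations, bounded frames and bounded width, solving one inference problem per value node is nearly optimal in the worst case among sum-product programs. With division, its $O(Nm)$ cost can be lowered by a power of $m$ at every fixed width, and to $O(N)$ on the hard diagrams.

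The results have two limits. First, Theorem 1 concerns programs that compute or approximate the numerator (1). Any program can move its divisions to the end by carrying fractions, but its numerator is then in general a different polynomial, to which the theorem does not apply. Second, Theorem 2 is asymptotic. Its constant grows rapidly with $w$, and it does not count the graph computations that construct the program.

We have no superlinear lower bound for programs with division. Their optimal exponent remains open.
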